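\documentclass[12pt,a4paper]{article}

\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\def\Pb{\mathbf{P}}
\def\Ex{\mathbf{E}}
\def\RR{\mathbb{R}}
\def\1{\mathbf{1}}
\def\eps{\varepsilon}
\def\vt{\vartheta}
\def\rd{{\rm d}}
\def\HS{{\rm HS}}
\def\TV{{\rm TV}}
\def\rI{{\rm I}}
\def\rJ{{\rm J}}

\begin{document}


\title{On the Learning Time for Approximation of High-Dimensional Backward
Stochastic Differential Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We study the on-line approximation of the solution of a Markovian backward
stochastic differential equation. The forward equation has noise level $\eps$
and $d\leq\eps^{-2}$ components, each with an unknown trend parameter. We show
that the curse of dimensionality ends when the Fisher information of the
observed path exceeds that of every single future state. For identical
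independent components this happens at an explicit time $t_*$, and the minimax
error at time $t$ has order $\eps(1+\sqrt d\,(t_*-t)_+)$. For interacting
components we find it up to a factor $\sqrt{\ln d}$. After the critical time we
construct an approximation which is asymptotically efficient whenever
$\eps^2d\to0$. For independent components and a fixed noise level we prove a
similar alternative, governed by the ``less noisy'' order of information theory.
\end{abstract}

\section{Introduction}

Suppose that we observe the solution of the {\it forward} equation
$$
\rd X_t=S(\vt,t,X_t)\,\rd t+\eps\,\sigma(t,X_t)\,\rd W_t,\qquad X_0=x_0,\quad
0\leq t\leq T,
$$
and that two given functions $f$ and $\Phi$ define the {\it backward} equation
(BSDE)
\begin{equation}
\label{bsde}
\rd Y_t=-f(t,X_t,Y_t,Z_t)\,\rd t+\langle Z_t,\rd W_t\rangle,\qquad
Y_T=\Phi(X_T).
\end{equation}
For Lipschitz coefficients it has a unique solution (Pardoux and Peng
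\cite{PP}), and $Y_t=u(t,X_t,\vt)$, where $u$ solves a semilinear parabolic
equation (El Karoui, Peng and Quenez \cite{EPQ}). If $\vt$ is unknown, then
$Y_t$ has to be estimated from the past $X^t=(X_s,\,s\leq t)$.

This problem was posed by Kutoyants and Zhou \cite{KZ}. For scalar $X$ and
$\vt$ they substituted a one-step maximum likelihood estimator (MLE) into $u$.
They showed that, after an arbitrarily short learning interval, the error has
order $\eps$ and the smallest possible limit variance. Large samples, unknown
volatility and a hidden forward equation were treated by the same method in
\cite{K14}, \cite{GK} and \cite{CK}. In these works the dimension is fixed.

Much of the interest in BSDE comes from systems with many components. When the
coefficients are known, large classes of such equations can be solved
numerically without the curse of dimensionality \cite{HJK}. But a system with
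$d$ components usually has at least $d$ unknown parameters, for example one mean
return per asset. We ask whether $Y_t$ can still be approximated with the
one-dimensional accuracy $\eps$.

The general theory of estimation of functionals suggests that it cannot. For a
Gaussian shift in $\RR^d$ with $\eps^2d\leq1$, the minimax error for the worst
functional of smoothness $k$ has order $\eps+(\eps\sqrt d)^k$; see Nemirovski
\cite{N} and Koltchinskii and Zhilova \cite{KoZ}. This is $\eps\sqrt d$ for
Lipschitz functionals, and no finite smoothness gives consistency if
$\eps^2d\asymp1$. In this regime the substitution of the MLE into $u$ is indeed
inconsistent (see Section 3).

We show that the answer depends on $t$. Let $\eps^{-2}\rI_t$ be the limit Fisher
information of the path $X^t$, and let $\eps^{-2}\rJ_s$ be that of the single
value $X_s$. For identical independent components, coupled only through $f$ and
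$\Phi$, define $t_*$ by
$$
\rI_{t_*}=\max_{0<s\leq T}\rJ_s .
$$
Then for the worst Lipschitz pair $(f,\Phi)$ and all $d\leq\eps^{-2}$ the
minimax error has the exact order
$$
\eps\left(1+\sqrt d\;(t_*-t)_+\right).
$$
For example, if $\rd X^i_t=(\vt_i-aX^i_t)\,\rd t+\eps\,\rd W^i_t$, then
$t_*=\frac2a\tanh\frac{aT}2$. Thus the learning interval has a positive minimal
length. When $\eps^2d\asymp 1$, no approximation is uniformly consistent before
$t_*$, while from $t_*$ on the rate $\eps$ is attained.

Theorems \ref{T1} and \ref{T2} give upper and lower bounds for nonlinear
interacting systems. Theorem \ref{T3} extends the efficiency result of \cite{KZ}
for $Y_t$ to all $d=o(\eps^{-2})$ after the critical time. The formula above is
Theorem \ref{T4}, and Theorem \ref{T5} treats noise which is not small. All
conditions concern the coefficients, and nothing is assumed about $u$.

The idea of the upper bound is that $Y_t$ is close to a functional of the laws
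of the future states $X_s$. If $\rJ_s\leq\rI_t$, the error of estimation of $\vt$
can serve as a part of the noise of $X_s$. We can then simulate $X_s$ almost
under the true parameter. The completion of a Gaussian error by independent
noise is a classical device of unbiased estimation (Kolmogorov \cite{Kol}). A
related frontier for a smoothed distribution function appears in
\cite[Proposition 21]{AE}. The lower bound has to show that, for
$\rJ_s>\rI_t$, the smoothing by the diffusion does not help. For this we borrow
the random codes of the wire-tap channel (Wyner \cite{W}, Csisz\'ar and K\"orner
\cite{CsK}). The future state is the receiver, the statistician is the
eavesdropper, and $f$ is a Lipschitz decoder.

\section{Main result}

The observed process has the components
\begin{equation}
\label{fw}
\rd X^i_t=S_i\left(\vt_i,t,X^i_t,(KX_t)^i\right)\rd t
+\eps\,\sigma_i(t,X^i_t)\,\rd W^i_t,\qquad i=1,\ldots,d.
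\end{equation}
Here $W^i$ are independent Wiener processes, $X_0=x_0$ is known and
$\vt\in\RR^d$ is unknown. The known matrix $K$ satisfies $\sum_j|K_{ij}|\leq1$
and $\sum_i|K_{ij}|\leq1$. This covers independent components ($K=0$), lattice
systems and mean-field interaction. For $x\in\RR^d$ we write the $i$-th trend as
$S_i(\vt_i,t,x)$, the trend vector as $S(\vt,t,x)$, and
$\sigma={\rm diag}(\sigma_i)$. A dot denotes differentiation in the parameter.

Fix $L\geq1$. We assume that all coefficients are continuous and that
\begin{itemize}
\item $S_i(\theta,t,x,w)$ has continuous derivatives of orders 1, 2, 3 in
$(\theta,x,w)$, bounded by $L$, and $\dot S_i\geq1/L$;
\item $\sigma_i$ is $L$-Lipschitz in $x$, and $1/L\leq\sigma_i\leq L$.
\end{itemize}
Let ${\cal F}_1$ be the class of measurable pairs $(f,\Phi)$ such that $\Phi$ is
$L$-Lipschitz, $f(\cdot,0,0,0)$ is bounded and
$$
|f(s,x,y,z)-f(s,x',y',z')|\leq\ell(s)|x-x'|+L|y-y'|+L|z-z'|
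$$
for some bounded function $\ell$ with $\int_0^T\ell(s)\,\rd s\leq L$. The
subclass ${\cal F}_2$ consists of the pairs for which $\ell\leq L$ and the
gradients of $\Phi$ and $f(s,\cdot)$ are $L$-Lipschitz.

We write $|\cdot|$ and $|\cdot|_q$ for the Euclidean and $\ell^q$ norms, and
$\|\cdot\|$ and $\|\cdot\|_\HS$ for the operator and Hilbert--Schmidt norms. For
symmetric matrices, $\leq$ is the usual order, $M_+$ is the positive part, and
numbers stand for multiples of the identity. We put
$\|\zeta\|_q=(\Ex_\vt|\zeta|^q)^{1/q}$, and $\zeta=O_q(a)$ means
$\|\zeta\|_q\leq Ca$. Fix $\delta>0$. Throughout this section
$$
\delta\leq t\leq T-\delta,\qquad \rho=\eps\sqrt d\leq1 .
$$
The positive constants $c,C$ depend only on $L,T,\delta$ and on the order $q$ of
the moment considered. In particular, they do not depend on $d$, $\eps$ or
$\vt$. Our object is the local minimax error
\begin{equation}
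\label{risk}
R_t(\vt_0,{\cal F})=\sup_{(f,\Phi)\in{\cal F}}\;\inf_{\bar Y_t}\;
\sup_{|\vt-\vt_0|\leq1}\left\|\bar Y_t-Y_t\right\|_2,
\end{equation}
where $\bar Y_t$ runs over all measurable functions of $X^t$.

Let $x_s=x_s(\vt)$ solve \eqref{fw} with $\eps=0$. Along this trajectory,
denote by $\sigma_s$ and $\dot S_s$ the diagonal matrices with entries
$\sigma_i$ and $\dot S_i$, and by $S'_s$ the Jacobian of $S$ in $x$. Let
$\partial_s\Psi_{s,r}=S'_s\Psi_{s,r}$, $\Psi_{r,r}=1$, and put
\begin{align*}
\dot x_s&=\int_0^s\Psi_{s,r}\dot S_r\,\rd r,&
V_s&=\int_0^s\Psi_{s,r}\sigma_r\,\rd W_r,\\
\rI_t&=\int_0^t\dot S_r^2\sigma_r^{-2}\,\rd r,&
\xi&=\rI_t^{-1}\int_0^t\dot S_r\sigma_r^{-1}\,\rd W_r .
\end{align*}
To the first order, $\eps V_s$ is the fluctuation of $X_s$ and $\eps\xi$ is the
error of the MLE. For $s\in[t,T]$ we compare the two matrices
$$
A_s={\rm Cov}(V_s),\qquad
B_s={\rm Cov}(\dot x_s\xi)=\dot x_s\rI_t^{-1}\dot x_s^\top .
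$$
Put $\rJ_s=\dot x_s^\top A_s^{-1}\dot x_s$. The inequalities $B_s\leq A_s$ and
$\rJ_s\leq\rI_t$ are equivalent, since both mean
$\|A_s^{-1/2}\dot x_s\rI_t^{-1/2}\|\leq1$. Let
$\gamma_1(s)\geq\ldots\geq\gamma_d(s)\geq0$ be the eigenvalues of $(B_s-A_s)_+$,
and set
$$
\Gamma_t(\vt)=\max_{t\leq s\leq T}\Big(\sum_m\gamma_m(s)^2\Big)^{1/2},\qquad
\Gamma^\circ_t(\vt)=\max_{t\leq s\leq T}\max_m\sqrt m\,\gamma_m(s).
$$
Then $\Gamma_t^\circ\leq\Gamma_t\leq\sqrt{1+\ln d}\;\Gamma^\circ_t$.

We now construct the approximation. The preliminary estimator $\vt^*_i$ is the
unique root $\theta$ of the equation
$X^i_\delta-x^i_0=\int_0^\delta S_i(\theta,r,X_r)\,\rd r$. As in \cite{KZ}, we
improve it to the {\it one-step MLE}
$\tilde\vt_i=\vt_i^*+\Delta_i(\vt^*_i)/{\cal I}_i(\vt^*_i)$, where
$$
\Delta_i(\theta)=\int_0^t\frac{\dot S_i(\theta,r,X_r)}{\sigma_i(r,X^i_r)^2}
\left[\rd X^i_r-S_i(\theta,r,X_r)\,\rd r\right],\quad
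{\cal I}_i(\theta)=\int_0^t\frac{\dot S_i(\theta,r,X_r)^2}{\sigma_i(r,X_r^i)^2}\,\rd r.
$$
We take the version of $\Delta_i$ which is continuous in $\theta$. It does not
depend on $\vt$, because the laws $\Pb_\vt$ are equivalent.

Let $\eta,\eta'$ be standard normal vectors in $\RR^d$, independent of each
other and of $X$. Denote by $\Ex'$ the integration over $(\eta,\eta')$ only. For
$s\in[t,T]$ introduce the {\it simulated states}
\begin{equation}
\label{sim}
\hat X_s=x_s(\tilde\vt)+\eps\,M_s(\tilde\vt+\eps\eta')^{1/2}\,\eta,\qquad
M_s(\vt)=\left(A_s(\vt)-B_s(\vt)\right)_+ .
\end{equation}
The perturbation $\eps\eta'$ serves to handle the square root of a degenerate
matrix. Our approximation is $\hat Y_t=\hat y_t$, where $\hat y$ solves the
scalar ordinary equation
$$
\hat y_s=\Ex'\Phi(\hat X_T)+\int_s^T\Ex'f(r,\hat X_r,\hat y_r,0)\,\rd r,\qquad
t\leq s\leq T .
$$
It depends on $X^t$ only.

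\begin{theorem}
\label{T1}
For all $(f,\Phi)\in{\cal F}_1$ and $\vt\in\RR^d$,
$$
\|\hat Y_t-Y_t\|_2\leq C\eps\left(1+\Gamma_t(\vt)\right).
$$
Moreover, $R_t(\vt_0,{\cal F}_1)\leq C\eps\,(1+\Gamma_t(\vt_0))$.
\end{theorem}

We first need the usual small noise expansions, with explicit dependence on $d$.

\begin{lemma}
\label{L1}
For all $\vt,h\in\RR^d$ the following holds.
\begin{itemize}
\item[(a)] $X^i_s-x^i_s=O_q(\eps)$ for every $q\geq2$, and
$X_s=x_s+\eps V_s+O_4(\eps\rho)$.
\item[(b)] $|x_s(\vt+h)-x_s(\vt)|_q\leq C|h|_q$ for $q=2,4$, and
$|x_s(\vt+h)-x_s(\vt)-\dot x_sh|\leq C|h|_4^2$.
\item[(c)] $\tilde\vt=\vt+\eps\xi+O_4(\eps\rho)$ and
$x_s(\tilde\vt)=x_s+\eps\dot x_s\xi+O_4(\eps\rho)$.
\item[(d)] The matrices $\sigma_s,\dot S_s,S'_s,\Psi_{s,r},\dot x_s,
\rI_t^{\pm1},A_s,B_s$ have norms at most $C$. As functions of $\vt$ they are
$C$-Lipschitz from $|\cdot|$ to $\|\cdot\|_\HS$. Also $A_s\geq c$ for
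$s\geq\delta$.
\end{itemize}
\end{lemma}
{\bf Proof.} Put $H_i(v)=|v_i|+\sum_j|K_{ij}||v_j|$. Then
$|H(v)|_q\leq2|v|_q$ for $1\leq q\leq\infty$. When $(\vt,x)$ changes by $(h,v)$,
the function $S_i$ changes by at most $L(|h_i|+H_i(v))$, and the remainder after
the linear terms is at most $C(|h_i|+H_i(v))^2$. Gronwall's lemma gives (b).
Next apply Gronwall's lemma and the Burkholder inequality to the maximum over
$i$ of the norms $\|\cdot\|_q$ of the coordinates. This gives first
$X^i_s-x^i_s=O_q(\eps)$ and then $X^i_s-x^i_s-\eps V^i_s=O_q(\eps^2)$. A vector
with coordinates $O_4(\eps^2)$ is $O_4(\eps\rho)$ by Minkowski's inequality.
This proves (a).

Since $\dot S_i\geq1/L$, we have
$|\vt^*_i-\vt_i|\leq C\eps|\int_0^\delta\sigma_i\,\rd W^i|=O_q(\eps)$. Put
$\mu_i(\theta)=\int_0^t\dot S_i(\theta,r,X_r)\sigma_i(r,X^i_r)^{-1}\rd W^i_r$.
By Taylor's formula,
$$
\left|\Delta_i(\theta)-\eps\mu_i(\theta)+(\theta-\vt_i)\,{\cal I}_i(\theta)\right|
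\leq C(\theta-\vt_i)^2 .
$$
The derivative of $\mu_i$ satisfies $\dot\mu_i(\theta)=O_q(1)$ and
$\dot\mu_i(\theta)-\dot\mu_i(\theta')=O_q(|\theta-\theta'|)$. By Kolmogorov's
continuity theorem its supremum over each unit interval is $O_q(1)$. Summing the
$q$-th powers over these intervals, we get
$\sup_\theta|\dot\mu_i(\theta)|/(1+|\theta-\vt_i|)=O_q(1)$. Hence, by (a),
$$
\mu_i(\vt_i^*)=\mu_i(\vt_i)+O_q(\eps)=(\rI_t\xi)_i+O_q(\eps),\qquad
{\cal I}_i(\vt^*_i)=(\rI_t)_{ii}+O_q(\eps).
$$
As ${\cal I}_i\geq c$, it follows that
$\tilde\vt_i-\vt_i=\eps\xi_i+O_q(\eps^2)$ for every $q$. Together with (b) this
gives (c).

The Hilbert--Schmidt norm of a diagonal matrix is the Euclidean norm of its
diagonal, and $S'_s=D+D'K$ with diagonal $D,D'$ and $\|K\|\leq1$. So (b) implies
(d) for $\sigma_s,\dot S_s,S'_s$. For the other matrices use Duhamel's formula
and $\|MM'\|_\HS\leq\|M\|\,\|M'\|_\HS$. Finally, $A_s\geq c$ because
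$\|\Psi_{s,r}^{-1}\|\leq C$. \hfill$\Box$

\medskip

We shall also use three standard facts. If symmetric matrices $M,M'$ have
eigenvalues $\lambda_i,\lambda_j'$ and orthonormal eigenvectors $e_i,e_j'$, then
$\|g(M)-g(M')\|_\HS^2=\sum_{i,j}(g(\lambda_i)-g(\lambda'_j))^2
\langle e_i,e'_j\rangle^2$. Therefore $M\mapsto M_+$ is 1-Lipschitz in
$\|\cdot\|_\HS$, and for $M,M'\geq0$,
\begin{align}
\label{sq1}
\|M^{1/2}-M'^{1/2}\|_\HS^2&\leq\sqrt d\,\|M-M'\|_\HS,\\
\label{sq2}
\|M^{1/2}-M'^{1/2}\|_\HS&\leq\kappa^{-1/2}\|M-M'\|_\HS\qquad
\mbox{if } M\geq\kappa>0 .
\end{align}
The second fact is the Poincar\'e inequality for a Gaussian vector $G$, namely
${\rm Var}\,\phi(G)\leq\|{\rm Cov}(G)\|\,\Ex|\nabla\phi(G)|^2$. The third is the
stability of BSDE. Suppose that a square integrable adapted pair $(Y',Z')$
satisfies \eqref{bsde} on $[t,T]$, with an error $e_s$ added to $f$ and an error
$e$ added to $\Phi(X_T)$. Then
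\begin{equation}
\label{stab}
\|Y'_t-Y_t\|_2+\Big(\int_t^T\|Z'_s-Z_s\|_2^2\,\rd s\Big)^{1/2}
\leq C\|e\|_2+C\int_t^T\|e_s\|_2\,\rd s .
\end{equation}
This follows from It\^o's formula for $\exp(Cs)\,(Y'_s-Y_s)^2$, and the
dimension does not enter the constant.

\medskip

{\bf Proof of Theorem \ref{T1}.} Put $G_s=x_s+\eps V_s$. The main step is to show
that for every 1-Lipschitz function $\phi$ and $s\in[t,T]$,
\begin{equation}
\label{key}
\|\phi(\hat X_s)-\Ex\phi(G_s)\|_2\leq C\eps\,(1+\Gamma_t(\vt)).
\end{equation}
Let $\zeta=\xi+\eta'$ and
$$
X'=x_s+\eps\dot x_s\xi+\eps M_s(\vt+\eps\zeta)^{1/2}\eta,\qquad
X''=x_s+\eps\dot x_s\xi+\eps M_s(\vt)^{1/2}\eta .
$$
By Lemma \ref{L1}, inequality \eqref{sq1} and the independence of $\eta$,
$$
\|\hat X_s-X'\|_2\leq C\eps\rho+C\eps\,(\sqrt d\,\eps\rho)^{1/2}\leq C\eps\rho .
$$
Given $\zeta$, the vector $\xi$ is Gaussian with covariance $(\rI_t+1)^{-1}$.
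So $X'$ and $X''$ are conditionally Gaussian with the same mean. Their
conditional covariances $\eps^2\Sigma'$ and $\eps^2\Sigma''$ satisfy
$\Sigma',\Sigma''\leq C$, $\|\Sigma'-\Sigma''\|_\HS\leq C\eps|\zeta|$ and
$$
\Sigma''=\dot x_s(\rI_t+1)^{-1}\dot x_s^\top+M_s\geq c\,(B_s+M_s)\geq cA_s\geq c .
$$
Here we used the identity $B_s+M_s=A_s+(B_s-A_s)_+$. By \eqref{sq2}, the
conditional means of $\phi(X')$ and $\phi(X'')$ differ by at most
$\eps\|\Sigma'^{1/2}-\Sigma''^{1/2}\|_\HS\leq C\eps^2|\zeta|=O_2(\eps\rho)$.
By the Poincar\'e inequality, their conditional variances are at most $C\eps^2$.
Hence $\phi(X')-\phi(X'')=O_2(\eps)$.

Unconditionally, $X''$ is Gaussian with mean $x_s$ and covariance
$\eps^2(A_s+(B_s-A_s)_+)$. Thus $\phi(X'')=\Ex\phi(X'')+O_2(\eps)$, and
\eqref{sq2} gives $|\Ex\phi(X'')-\Ex\phi(G_s)|\leq C\eps\,\Gamma_t$. This proves
\eqref{key}.

Now let the deterministic function $\bar y$ solve
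$$
\bar y_s=\Ex\Phi(G_T)+\int_s^T\Ex f(r,G_r,\bar y_r,0)\,\rd r .
$$
By Lemma \ref{L1}(a) and the Poincar\'e inequality, the pair $(\bar y,0)$
satisfies \eqref{bsde} with errors $e=O_2(\eps)$ and $e_s=O_2(\eps\ell(s))$. So
$Y_t=\bar y_t+O_2(\eps)$ by \eqref{stab}. By Gronwall's lemma,
$|\hat y_t-\bar y_t|$ is at most
$$
C\,|\Ex'\Phi(\hat X_T)-\Ex\Phi(G_T)|
+C\int_t^T|\Ex'f(s,\hat X_s,\bar y_s,0)-\Ex f(s,G_s,\bar y_s,0)|\,\rd s .
$$
The first assertion now follows from \eqref{key}. The second one holds because
$\Gamma_t(\cdot)$ is $C$-Lipschitz by Lemma \ref{L1}(d). \hfill$\Box$

\medskip

Next we show that no approximation can avoid the loss caused by the positive
eigenvalues of $B_s-A_s$.

\begin{theorem}
\label{T2}
For every $\vt_0\in\RR^d$, with $\gamma_m(s)$ computed at $\vt_0$,
\begin{align*}
R_t(\vt_0,{\cal F}_1)&\geq c\,\eps\left(1+\Gamma^\circ_t(\vt_0)\right),\\
R_t(\vt_0,{\cal F}_2)&\geq c\,\eps+c\,\eps^2\max_{t\leq s\leq T}\max_m\,
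m\,\gamma_m(s)^4 .
\end{align*}
\end{theorem}

The proof uses two priors which cannot be distinguished in unit noise, but which
are separated by a Lipschitz function in a slightly smaller noise.

\begin{lemma}
\label{L2}
Let $0<\gamma\leq1$, let $\Sigma\leq1-\gamma$ be an $m\times m$ covariance
matrix, and put $g=\gamma\sqrt m/16$. Let $\pi_1={\cal N}(0,1)$ on $\RR^m$, and
let $\beta\geq0$ be $\pi_1$-integrable. Then there exist a probability measure
$\pi_0$ with $\int\beta\,\rd\pi_0\leq5\int\beta\,\rd\pi_1$ and a 1-Lipschitz
function $\phi:\RR^m\to[0,g]$ such that each of the quantities
\begin{gather*}
\TV\left(\pi_0*{\cal N}(0,1),\,\pi_1*{\cal N}(0,1)\right),\\
\left(\pi_0*{\cal N}(0,\Sigma)\right)\{\phi\neq0\},\qquad
\left(\pi_1*{\cal N}(0,\Sigma)\right)\{\phi\neq g\}
\end{gather*}
is at most $C/(\gamma^2m)$. Here $\TV$ is the total variation distance and $C$
is an absolute constant.
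\end{lemma}
{\bf Proof.} Put $a={\rm tr}\,\Sigma/m\leq1-\gamma$ and
$n=\lceil2^{m/2}e^{\gamma m/32}\rceil$. Draw $v_1,\ldots,v_n$ independently from
$\pi_1$. Let $\pi_0$ be their empirical measure and
$$
\phi(y)=\min\Big\{g,\;\Big(\min_j|y-v_j|-\sqrt{(a+\gamma/8)m}\Big)_+\Big\}.
$$
By Markov's inequality, applied to the three quantities and to
$\int\beta\,\rd\pi_0$, it is enough to bound their expectations.

For the first quantity we use the soft covering argument (see \cite{HV}). Let
$v\sim\pi_1$ and, given $v$, let $y\sim{\cal N}(v,1)$. Denote by
$e^{\iota(v,y)}$ the density of the conditional law of $y$ with respect to its
marginal law. The density of the first mixture with respect to the second one is
$n^{-1}\sum_je^{\iota(v_j,y)}$. For fixed $y$ the summands are independent with
mean one. Split them according to whether $\iota>\lambda$ or not. Bound the
centred first part in $L^1$ and the centred second part in $L^2$. This gives
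\begin{equation}
\label{soft}
\Ex\,\TV\leq\Pb\{\iota(v,y)>\lambda\}+\tfrac12\,(e^\lambda/n)^{1/2},
\end{equation}
and normality has not been used so far. In our case
$\iota(v,y)=\frac m2\ln2-\frac12|y-v|^2+\frac14|y|^2$ has mean $\frac m2\ln2$ and
variance at most $Cm$. Take $\lambda=\frac m2\ln2+\gamma m/64$. Then
Chebyshev's inequality and the bound $e^{-c\gamma m}\leq C/(\gamma^2m)$ give the
required estimate.

The second quantity is at most the probability that an ${\cal N}(0,\Sigma)$
vector has squared norm greater than $(a+\gamma/8)m$. This is at most
$128/(\gamma^2m)$.

For the third one let $y\sim{\cal N}(0,1+\Sigma)$ be independent of the $v_j$.
Outside an event of probability at most $C/(\gamma^2m)$ we have
$|y|^2\geq(1+a-\gamma/8)m$. Fix such a $y$. Since
$\Ex\,e^{-|y-v_j|^2/2}=2^{-m/2}e^{-|y|^2/4}$,
$$
\Pb\Big\{\min_j|y-v_j|^2\leq(a+\gamma/4)m\Big\}
\leq n\,2^{-m/2}e^{(a+\gamma/4)m/2-|y|^2/4}\leq2e^{-\gamma m/16}.
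$$
On the complementary event $\phi(y)=g$, because
$\sqrt{a+\gamma/4}-\sqrt{a+\gamma/8}\geq\gamma/16$. \hfill$\Box$

\medskip

{\bf Proof of Theorem \ref{T2}.} We begin with the term $c\eps$. Take $\Phi=0$
and $f(r,x)=x^1\1_{[t,t+\tau]}(r)$ with a small constant $\tau$. Let $\vt_1$ be
obtained from $\vt_0$ by adding $h>0$ to the first coordinate. Start the two
solutions of \eqref{fw} from the same point $(t,x)$ with the same noise. By
Gronwall's lemma their difference at time $r$ is $O_2(h(r-t))$. So the mean of
its first coordinate is at least $h(r-t)/L-Ch(r-t)^2$. Hence
$u(t,x,\vt_1)-u(t,x,\vt_0)\geq ch$ for all $x$. The Kullback--Leibler divergence
between the two laws of $X^t$ is at most $Ch^2/\eps^2$. If $h$ is a small
multiple of $\eps$, their total variation distance is at most $1/2$. The sum of
the two $L^1$ errors of any estimator is then at least $ch/2$. This proves
$R_t(\vt_0,{\cal F}_1)\geq R_t(\vt_0,{\cal F}_2)\geq c\eps$.

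Now fix $s$ and $m$, and write $\gamma_m=\gamma_m(s)$. We may assume that
\begin{equation}
\label{large}
\sqrt m\,\gamma_m\geq C_0,\qquad\eps^2m\leq c_0
\end{equation}
with a large constant $C_0$ and a small constant $c_0$. Indeed, if
$\sqrt m\,\gamma_m$ is bounded by a constant, both claims follow from the bound
$c\eps$. Otherwise $m$ is large, since $\gamma_m\leq C$. We then replace $m$ by
$\lfloor c_0m\rfloor$, which does not decrease $\gamma_m$.

Below $x_r$, $V_r$ and all matrices are computed at $\vt_0$. Let the rows of the
$m\times d$ matrix $\Pi$ be the $m$ leading orthonormal eigenvectors of
$B_s-A_s$. Then $\Pi B_s\Pi^\top\geq\Pi A_s\Pi^\top\geq c$. Put
$$
Q=(\Pi B_s\Pi^\top)^{-1/2}\Pi,\qquad P=\rI_t^{-1}\dot x_s^\top Q^\top,\qquad
\gamma=\gamma_m/\|B_s\|\geq c\gamma_m .
$$
We have $\|P\|+\|Q\|\leq C$ and
$$
Q\dot x_sP=P^\top\rI_tP=1,\qquad\Sigma:=QA_sQ^\top\leq1-\gamma .
$$
For $v\in\RR^m$ set $h=Pv$, $\vt(v)=\vt_0+\eps h$ and $\beta(v)=|h|^2+|h|_4^4$.
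Then
$$
\int\beta\,\rd\pi_1={\rm tr}\,PP^\top+3\sum_i(PP^\top)_{ii}^2\leq Cm .
$$
Take $\pi_0$, $\phi$ and $g$ from Lemma \ref{L2}. Let $\Pb^j$ and $\Ex^j$ refer
to the model in which $v\sim\pi_j$ and $\vt=\vt(v)$, $j=0,1$.

{\it The past does not distinguish the priors.} Let ${\bf G}_v$ be the law on
$[0,t]$ of the solution of
$$
\rd X_r=S(\vt_0,r,X_r)\,\rd r+\eps\,\sigma(r,X_r)
\left[\sigma_r^{-1}\dot S_rh\,\rd r+\rd W_r\right].
$$
By Girsanov's theorem,
$\rd{\bf G}_v/\rd{\bf G}_0=\exp\{\langle v,\zeta\rangle-|v|^2/2\}$, where the
statistic $\zeta$ has the law ${\cal N}(v,1)$ under ${\bf G}_v$. So the distance
between the two mixtures of the measures ${\bf G}_v$ equals the first quantity
in Lemma \ref{L2}. The Kullback--Leibler divergence of $\Pb_{\vt(v)}$ from
${\bf G}_v$ is
$$
\frac12\,\Ex_{\vt(v)}\int_0^t\left|\sigma(r,X_r)^{-1}\,
\frac{S(\vt(v),r,X_r)-S(\vt_0,r,X_r)}{\eps}-\sigma_r^{-1}\dot S_rh\right|^2\rd r .
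$$
The $i$-th coordinate of the vector under the integral is bounded by
$C|h_i|\,(\eps|h_i|+H_i(X_r-x_r))$. Write $X_r-x_r$ as the sum of
$X_r-x_r(\vt(v))$ and $x_r(\vt(v))-x_r$. Lemma \ref{L1}(a),(b) and the
Cauchy--Schwarz inequality bound the divergence by $C\eps^2\beta(v)$. By
Pinsker's inequality, the laws of $X^t$ under $\Pb^0$ and $\Pb^1$ satisfy
\begin{equation}
\label{tv}
\TV\leq\frac C{\gamma^2m}+C\eps\sqrt m\leq\frac1{10},
\end{equation}
if the constants in \eqref{large} are chosen properly. In the same way,
$\pi_j\{|\vt(v)-\vt_0|>1\}\leq C\eps^2m\leq1/10$.

{\it The future distinguishes them.} Let ${\cal J}\subset[t,T]$ be an interval
of length $\tau=c_1\gamma^2$ which contains $s$, where
$c_1\leq\min(\delta,1)$. Put $\chi_r=\eps^{-1}Q(X_r-x_r)$. By Lemma
\ref{L1}(a),(b),(d), under $\Pb_{\vt(v)}$,
$$
\chi_r=Q\dot x_rh+QV_r+O_2\big(\rho+\eps\sqrt{\beta(v)}\big).
$$
For $r\in{\cal J}$ we have $\|\dot x_r-\dot x_s\|\leq C\tau$ and
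$\|{\rm Cov}(V_r-V_s)\|\leq C\tau$. Also $\|Q\|_\HS^2\leq Cm$. Therefore
$$
\Ex^j\left|\chi_r-v-QV_s\right|\leq C+C\sqrt{\tau m}\leq g/20,
$$
if $c_1$ is small and $C_0$ is large. The vector $v+QV_s$ has the law
$\pi_j*{\cal N}(0,\Sigma)$. So Lemma \ref{L2} gives
$$
\Ex^0\phi(\chi_r)\leq g/10,\qquad\Ex^1\phi(\chi_r)\geq9g/10,\qquad r\in{\cal J}.
$$

{\it The backward equation.} For $b>0$ take $\Phi=0$ and
$$
f(r,x)=\frac b\tau\,\1_{\cal J}(r)\;\phi\left(\eps^{-1}Q(x-x_r)\right).
$$
Then $Y_t=b\tau^{-1}\int_{\cal J}\Ex_\vt[\phi(\chi_r)\,|\,X^t]\,\rd r$ lies in
$[0,bg]$, and $\Ex^1Y_t-\Ex^0Y_t\geq0.8\,bg$. We may suppose that the estimator
$\bar Y_t$ also lies in $[0,bg]$. Then
$\Ex^1\bar Y_t-\Ex^0\bar Y_t\leq0.1\,bg$ by \eqref{tv}, and so
$$
\Ex^0|\bar Y_t-Y_t|+\Ex^1|\bar Y_t-Y_t|\geq0.7\,bg .
$$
The parameters outside the unit ball around $\vt_0$ contribute at most
$0.2\,bg$ to this sum. Hence the maximal error on the ball is at least $bg/4$.
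For $b=\eps/\|Q\|$ the pair $(f,0)$ belongs to ${\cal F}_1$, and
$bg\geq c\,\eps\sqrt m\,\gamma_m$. This proves the first inequality.

For the second one replace $\phi$ by its Lasry--Lions regularization \cite{LL}.
In any dimension, this provides a 1-Lipschitz function with values in $[0,g]$,
at uniform distance at most $g/10$ from $\phi$, whose gradient is
$C/g$-Lipschitz. The same computation bounds the error from below by $bg/10$.
Since $\eps g\leq1$, the new pair belongs to ${\cal F}_2$ for
$b=c\,\tau\eps^2g$. Then $bg\geq c\,\eps^2m\gamma_m^4$. \hfill$\Box$

\medskip

We turn to the exact constant. Let $(f,\Phi)\in{\cal F}_2$, and let
$y_s=u^0(s,x_s,\vt)$ solve the limit equation
$y_s=\Phi(x_T)+\int_s^Tf(r,x_r,y_r,0)\,\rd r$. Denote by $f'_x[s]$ and $f'_y[s]$
the derivatives of $f$ at $(s,x_s,y_s,0)$. The gradients $p_s$ and $\dot u^0_s$
of $u^0$ in $x$ and in $\vt$, taken at $(s,x_s,\vt)$, are the solutions of
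\begin{align*}
p_s&=\nabla\Phi(x_T)+\int_s^T\left((S_r')^\top p_r+f'_x[r]+f'_y[r]\,p_r\right)\rd r,\\
\dot u^0_s&=\int_s^T\left(\dot S_rp_r+f'_y[r]\,\dot u^0_r\right)\rd r .
\end{align*}
By Lemma \ref{L1} and Gronwall's lemma, both vectors are bounded by $C$ and are
$C$-Lipschitz in $\vt$. Put $z_s(\vt)=\eps\sigma_sp_s$ and
$\hat z_s=z_s(\tilde\vt)$. Using the states \eqref{sim} again, define
\begin{align*}
y^\star_s&=\Ex'\Phi(\hat X_T)+\int_s^T\Ex'f(r,\hat X_r,y^\star_r,\hat z_r)\,\rd r,\\
Y^\star_t&=y^\star_t+\langle p_t(\tilde\vt),\,X_t-x_t(\tilde\vt)\rangle .
\end{align*}
The analogue of the limit variance in \cite{KZ} is
$D_t(\vt)^2=\langle\dot u^0_t,\rI_t^{-1}\dot u^0_t\rangle$.

\begin{theorem}
\label{T3}
Let $(f,\Phi)\in{\cal F}_2$, and suppose that
$A_s(\vt_0)-B_s(\vt_0)\geq\kappa>0$ for all $s\in[t,T]$. There are constants
$\nu_0,C>0$, which depend also on $\kappa$, such that for
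$|\vt-\vt_0|\leq\nu_0$,
\begin{equation}
\label{rep}
Y^\star_t=Y_t+\eps\langle\dot u^0_t,\xi\rangle+O_2(\eps^2\sqrt d),\qquad
\Ex_\vt\int_t^T|\hat z_s-Z_s|^2\,\rd s\leq C\eps^4d .
\end{equation}
For $\eps\leq\nu\leq\nu_0$ we have
\begin{align*}
\sup_{|\vt-\vt_0|\leq\nu}\eps^{-1}\|Y^\star_t-Y_t\|_2&\leq
D_t(\vt_0)+C(\nu+\rho),\\
\inf_{\bar Y_t}\sup_{|\vt-\vt_0|\leq\nu}\eps^{-1}\|\bar Y_t-Y_t\|_2&\geq
D_t(\vt_0)-C(\nu+\rho+\eps/\nu).
\end{align*}
Thus $Y_t^\star$ is asymptotically efficient whenever $\eps^2d\to0$.
\end{theorem}
{\bf Proof.} By Lemma \ref{L1}(d) we can choose $\nu_0$ so that
$A_s-B_s\geq\kappa/2$ for $|\vt-\vt_0|\leq\nu_0$. Fix such a $\vt$. Keep the
notation $G_s=x_s+\eps V_s$, and now let
$$
\bar y_s=\Ex\Phi(G_T)+\int_s^TF_r\,\rd r,\qquad F_r=\Ex f(r,G_r,\bar y_r,z_r).
$$
Gronwall's lemma gives $|\bar y_s-y_s|\leq C\rho$. Hence the gradient of the
function $x\mapsto f(s,x,\bar y_s,z_s)-\langle f'_x[s],x\rangle$ has norm at
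most $C(|x-x_s|+\rho)$. Apply the Poincar\'e inequality to this function, and
Taylor's formula in the variable $y$. For any random vector
$V\sim{\cal N}(0,A_s)$ and any random variable $\omega=O_4(\eps)$ we obtain
\begin{equation}
\label{lin}
f(s,x_s+\eps V,\bar y_s+\omega,z_s)=F_s+\eps\langle f'_x[s],V\rangle
+f'_y[s]\,\omega+O_2(\eps\rho).
\end{equation}
Likewise, for $s=T$,
\begin{equation}
\label{lin2}
\Phi(x_T+\eps V)=\bar y_T+\eps\langle p_T,V\rangle+O_2(\eps\rho).
\end{equation}

First we expand $Y_t$. The process $Y'_s=\bar y_s+\eps\langle p_s,V_s\rangle$
has the differential
$$
\rd Y'_s=-\left(F_s+\eps\langle f'_x[s],V_s\rangle
+f'_y[s]\,\eps\langle p_s,V_s\rangle\right)\rd s+\langle z_s,\rd W_s\rangle .
$$
By \eqref{lin}, \eqref{lin2} and Lemma \ref{L1}(a), the pair $(Y',z)$ satisfies
\eqref{bsde} with errors $O_2(\eps\rho)$. So \eqref{stab} gives
\begin{equation}
\label{e1}
Y_t=\bar y_t+\eps\langle p_t,V_t\rangle+O_2(\eps\rho).
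\end{equation}
It also gives the bound for $Z$ in \eqref{rep}, because
$\hat z_s=z_s+O_2(\eps\rho)$.

Next we expand $y_t^\star$. The vector
$\hat V_s=\dot x_s\xi+(A_s-B_s)^{1/2}\eta$ has exactly the law
${\cal N}(0,A_s)$. By Lemma \ref{L1} and \eqref{sq2},
$\hat X_s=x_s+\eps\hat V_s+O_2(\eps\rho)$. Put
$k_s=\dot x_s^\top p_s+\dot u^0_s$. Direct differentiation shows that
$$
\frac{\rd k_s}{\rd s}=-\dot x_s^\top f'_x[s]-f'_y[s]\,k_s,\qquad
k_T=\dot x_T^\top p_T .
$$
Let $w_s=\bar y_s+\eps\langle k_s,\xi\rangle$. Use \eqref{lin} and \eqref{lin2}
with $V=\hat V_s$ and $\omega=w_s-\bar y_s$, and then apply $\Ex'$. Since
$\Ex'\hat V_s=\dot x_s\xi$, we find
$$
\Ex'f(s,\hat X_s,w_s,\hat z_s)=-\frac{\rd w_s}{\rd s}+O_2(\eps\rho),\qquad
\Ex'\Phi(\hat X_T)=w_T+O_2(\eps\rho).
$$
By Gronwall's lemma,
\begin{equation}
\label{e2}
y^\star_t=\bar y_t+\eps\langle p_t,\dot x_t\xi\rangle
+\eps\langle\dot u^0_t,\xi\rangle+O_2(\eps\rho).
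\end{equation}

Finally, $X_t-x_t(\tilde\vt)=\eps U+O_4(\eps\rho)$ with $U=V_t-\dot x_t\xi$.
Since $\Ex V_t\xi^\top=\dot x_t\rI_t^{-1}$, the Gaussian vector $U$ is
independent of $\xi$. Conditioning on $\xi$ gives
$\langle p_t(\vt+\eps\xi)-p_t,U\rangle=O_2(\rho)$. Moreover,
$p_t(\tilde\vt)-p_t(\vt+\eps\xi)=O_4(\eps\rho)$ and $\eps U=O_4(\rho)$. Therefore
$$
\langle p_t(\tilde\vt),X_t-x_t(\tilde\vt)\rangle
=\eps\langle p_t,V_t-\dot x_t\xi\rangle+O_2(\eps\rho).
$$
Add this to \eqref{e2} and subtract \eqref{e1}. The result is \eqref{rep}. The
upper bound for the risk follows, because $D_t(\cdot)$ is $C$-Lipschitz.

For the lower bound we may suppose that $a=\dot u_t^0(\vt_0)\neq0$. Given an
estimator $\bar Y_t$, consider the statistic
$\bar\psi=\bar Y_t-Y^\star_t+\langle a,\tilde\vt\rangle$. By \eqref{rep} and
Lemma \ref{L1}(c), for $|\vt-\vt_0|\leq\nu$,
$$
\bar\psi-\langle a,\vt\rangle=\bar Y_t-Y_t+O_2\left(\eps(\nu+\rho)\right).
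$$
Let $e$ be the unit vector in the direction of $\rI_t(\vt_0)^{-1}a$, and put
$j=\langle e,\rI_t(\vt_0)e\rangle\geq c$. On the segment $\vt_0+he$,
$|h|\leq\nu$, the Fisher information for $h$ equals
$\eps^{-2}\sum_ie_i^2\,\Ex_\vt{\cal I}_i(\vt_i)\leq\eps^{-2}(j+C\nu)$. The van
Trees inequality \cite{GL} with the prior density
$\nu^{-1}\cos^2(\pi h/2\nu)$ yields
$$
\sup_{|\vt-\vt_0|\leq\nu}\|\bar\psi-\langle a,\vt\rangle\|_2^2\geq
\frac{\eps^2\langle a,e\rangle^2}{j+C\nu+\pi^2\eps^2/\nu^2}.
$$
Since $\langle a,e\rangle^2/j=D_t(\vt_0)^2\leq C$, the proof is complete.
\hfill$\Box$

\medskip

We can now identify the critical time. Let $K=0$, let all components have the
same coefficients and initial value, and let $\vt_0=(\theta,\ldots,\theta)$.
The coordinates of the unknown $\vt$ still vary freely. At $\vt_0$ all our
matrices are scalar, and $\rJ_s=\dot x_s^2/A_s\leq\rI_s$ by the Cauchy--Schwarz
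inequality. So the equation $\rI_{t_*}=\max_{0<s\leq T}\rJ_s$ has a unique root
$t_*\in(0,T]$.

\begin{theorem}
\label{T4}
In this model, for all $d\leq\eps^{-2}$,
$$
c\leq\frac{R_t(\vt_0,{\cal F}_1)}{\eps\,\big(1+\sqrt d\,(t_*-t)_+\big)}\leq C .
$$
If $t>t_*$, then $Y^\star_t$ is asymptotically efficient, uniformly over
${\cal F}_2$, as $\eps^2d\to0$. If $t<t_*$, then
$R_t(\vt_0,{\cal F}_2)\geq c\,\eps^2d\,(t_*-t)^4$, so that even the rate $\eps$
is lost as $\eps d\to\infty$.
\end{theorem}
{\bf Proof.} For $s\in[t,T]$ we have $B_s-A_s=(\rJ_s-\rI_t)\,A_s/\rI_t$, where
$c\leq A_s/\rI_t\leq C$. For $s\leq t$ we have $\rJ_s\leq\rI_t$. Hence
$\max_{s\geq t}(\rJ_s-\rI_t)_+=(\rI_{t_*}-\rI_t)_+$, which has the order
$(t_*-t)_+$. All $d$ eigenvalues coincide, so $\Gamma_t=\Gamma^\circ_t$ has the
order $\sqrt d\,(t_*-t)_+$. If $t>t_*$, then $A_s-B_s\geq c\,(t-t_*)$. It
remains to apply Theorems \ref{T1}--\ref{T3}. \hfill$\Box$

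\section{Discussion}

{\it Linear case.} Let $\rd X^i_t=(\vt_i-aX^i_t)\,\rd t+\eps\,\rd W^i_t$. Then
$$
\rI_t=t,\qquad\dot x_s=\frac{1-e^{-as}}a,\qquad A_s=\frac{1-e^{-2as}}{2a},
\qquad t_*=\frac2a\tanh\frac{aT}2 .
$$
These quantities do not depend on $\vt$, so Theorem \ref{T4} holds at every
$\vt_0$. For $a>0$ the learning time is less than $2/a$, whatever the horizon
is. For $a=0$, which is the example of \cite{KZ}, we get $t_*=T$, and the curse
of dimensionality lasts until the end. This case is exceptional. In the setting
of Theorem \ref{T4}, $t_*=T$ holds only if $\rJ_T=\rI_T$, that is, only if
$\Psi_{T,r}\sigma_r^2/\dot S_r$ does not depend on $r$.

If the trend is $\vt-\Lambda x$ with a symmetric matrix $\Lambda=a+a'K$, then
each eigenvalue $\lambda$ of $\Lambda$ has its own critical time
$\frac2\lambda\tanh\frac{\lambda T}2$. Only the modes whose critical time has
not yet passed contribute to $\Gamma_t$. For mean-field interaction all
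eigenvalues but one are equal, and the formula of Theorem \ref{T4} remains true.

\bigskip

{\it Substitution of the MLE.} The estimator $u(t,X_t,\hat\vt)$ of \cite{KZ}
does not profit from the critical time. In the linear model with independent
components take $x_0=\vt=0$, $f=0$ and $\Phi(x)=\sqrt{1+|x|^2}$. The MLE is
$\hat\vt=\eps W_t/t$, and
$$
u(t,X_t,\hat\vt)=\Ex'\Phi\left(e^{-a(T-t)}X_t+\dot x_{T-t}\,\hat\vt
+\eps A_{T-t}^{1/2}\,\eta\right).
$$
The argument of $\Phi$ has independent centred Gaussian coordinates with variance
$\eps^2A'$. Here $A'\geq A_T+\dot x_{T-t}^2/t$, since $X^i_t$ and $W^i_t$ are
positively correlated. The norm of a standard normal vector is
$\sqrt d+O_2(1)$. Hence
$$
u(t,X_t,\hat\vt)-Y_t=\sqrt{1+\rho^2A'}-\sqrt{1+\rho^2A_T}+O_2(\eps).
$$
For every $t<T$ this error has order $\eps^2d$ when $\eps d\to\infty$.

\bigskip

{\it Fixed noise level.} The transition also occurs without small noise. Let
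$\eps=1$ and $K=0$. Let the components have the same coefficients and initial
value, and let $\vt\in\Theta^d$ with a compact set $\Theta\subset\RR$. Define
$R_t(d)$ by \eqref{risk} with the class ${\cal F}_1$ and with $\Theta^d$ in place
of the ball. The dimension $d$ is now arbitrary.

The comparison of Fisher informations is replaced by the order of K\"orner and
Marton \cite{KM}. Let $(U,\theta)$ be a random pair with finitely many values
and with $\theta\in\Theta$. Let the one-dimensional process $X$ have the
parameter $\theta$ and a noise independent of $(U,\theta)$. We say that at time
$t$ {\it the past is less noisy than the future} if the mutual informations
satisfy
\begin{equation}
\label{ln}
{\sf I}(U;X_s)\leq{\sf I}(U;X^t)
\end{equation}
for all such pairs and all $s\in[t,T]$. This property is preserved when $t$
increases.

\begin{theorem}
\label{T5}
If the past is less noisy than the future at time $t$, then
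$\sup_dR_t(d)<\infty$. Otherwise $\liminf_{d\to\infty}R_t(d)/\sqrt d>0$.
\end{theorem}

So the normalized solution $Y_t/\sqrt d$ is either estimable at the rate
$d^{-1/2}$ for all Lipschitz data, or, for some data, not uniformly consistently
estimable at all.

\medskip

{\bf Proof.} Suppose that \eqref{ln} holds. Then it also holds for $d$ components
and any pair $(U,\vt)$ with finitely many values. To see this, replace the value
$X_s^i$ by the path of the $i$-th component on $[0,t]$, one index at a time. At
each step apply \eqref{ln} conditionally on the observations of the other
components.

Let $\phi$ be 1-Lipschitz, $s\in[t,T]$ and $F(\vt)=\Ex_\vt\phi(X_s)$. For smooth
$\phi$, the integrand in the Clark--Ocone formula for $\phi(X_s)$ has the
coordinates $\Ex[\partial_i\phi(X_s)\,{\cal D}_rX^i_s\,|\,X^r]$. The Malliavin
derivatives satisfy $\Ex[({\cal D}_rX_s^i)^2\,|\,X^r]\leq C$. By the
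Cauchy--Schwarz inequality the integrand has norm at most $C$. Therefore, for
smooth $\phi$ and by approximation for all $\phi$,
\begin{equation}
\label{conc}
\Pb_\vt\{|\phi(X_s)-F(\vt)|>k\}\leq2e^{-ck^2}.
\end{equation}

We claim that some function $\hat F$ of $X^t$ estimates $F(\vt)$ with tails
$Ce^{-ck^2}$. Take integers $j<j'=j+k$ and two finitely supported priors, on
$\{F\leq j\}$ and on $\{F\geq j'\}$. Let a fair bit $U$ choose between them. By
\eqref{conc} and Fano's inequality, the conditional entropy of $U$ given $X_s$
is at most $Ce^{-ck^2}$. By \eqref{ln} the same bound holds given $X^t$. It then
also bounds the Bayes error of testing from $X^t$. The family $\Pb_\vt$ is
dominated, so the minimax theorem of Le Cam and Kraft \cite{Kr} applies: the
minimax sum of errors equals one minus the total variation distance between the
convex hulls. Hence there is a test $\psi_{j,j'}$ of $\{F\leq j\}$ against
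$\{F\geq j'\}$ with both errors uniformly at most $Ce^{-ck^2}$. After rounding
it takes the values 0 and 1. If one of the sets is empty, we take a constant
test.

Following Birg\'e \cite{B}, put
$$
N(j)=\sup\{k\geq1:\ \psi_{j+1,j+1+k}=1\mbox{ or }\psi_{j-k,j}=0\},\qquad
\sup\emptyset=0,
$$
and let $\hat F$ be an integer minimizing $N$. For $j_0=\lfloor F(\vt)\rfloor$
we have $\Pb_\vt\{N(j_0)>k\}\leq Ce^{-ck^2}$. For $j'\geq j+2$, either value of
$\psi_{j+1,j'}$ implies $\max(N(j),N(j'))\geq j'-j-1$. So
$|\hat F-j_0|\leq N(j_0)+1$, and the claim is proved.

Now let $(f,\Phi)\in{\cal F}_1$. Adding 1 to $\ell$, we may suppose that
$\ell>0$. By \eqref{stab} and \eqref{conc}, $Y_t=\bar y_t+O_2(1)$, where
$$
\bar y_s=\Ex_\vt\Phi(X_T)+\int_s^T\Ex_\vt f(r,X_r,\bar y_r,0)\,\rd r .
$$
Take a partition $t=s_0<\ldots<s_n=T$ with steps $\tau_k=s_{k+1}-s_k$, and put
$$
F_k(y)=\Ex_\vt\int_{s_k}^{s_{k+1}}f(r,X_{s_k},y,0)\,\rd r,\qquad
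\ell_k=\int_{s_k}^{s_{k+1}}\ell(r)\,\rd r .
$$
For fixed $d,f,\Phi$, the Euler scheme $w_n=\Ex_\vt\Phi(X_T)$,
$w_k=w_{k+1}+F_k(w_{k+1})$ converges uniformly on the compact set $\Theta^d$.
Choose the partition so that $|w_0-\bar y_t|\leq1$.

The claim provides an estimator $\hat w_n=w_n+O_2(1)$. For each $y$ in the grid
$(\ell_k/\tau_k)\mathbb Z$ it also provides an estimator $\hat F_k(y)$, whose
error has Gaussian tails on the scale $\ell_k$. Summing the second moments over
the grid, we get
$$
\Xi_k:=\sup_y\left(|\hat F_k(y)-F_k(y)|-\tau_k|y-w_{k+1}|\right)_+=O_2(\ell_k).
$$
Define $\hat w_k=\hat w_{k+1}+\hat F_k(y)$, where $y$ is a grid point nearest to
$\hat w_{k+1}$. Since $F_k$ is $L\tau_k$-Lipschitz,
$$
|\hat w_k-w_k|\leq(1+C\tau_k)\,|\hat w_{k+1}-w_{k+1}|+\Xi_k+C\ell_k .
$$
Hence $\hat w_0=Y_t+O_2(1)$, uniformly in $d$.

Suppose now that \eqref{ln} fails for some $s$ and $(U,\theta)$. In this part the
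constants may depend on them. Put $i_0={\sf I}(U;X^t)$. Approximate the
posterior probabilities $\Pb(U=v\,|\,X_s=x)$ by a Lipschitz probability vector
which is bounded away from zero, and write its entries as $\Pb(U=v)e^{h(v,x)}$.
We obtain bounded Lipschitz functions $h(v,\cdot)$ and $\alpha>0$ such that
$$
\Ex\,e^{h(U,x)}=1\quad\mbox{for all }x,\qquad\Ex\,h(U,X_s)>i_0+3\alpha .
$$
Draw $n=\lceil e^{(i_0+\alpha)d}\rceil$ independent words $v_j$, each made of $d$
independent copies of $U$. Under $\pi_1$, let the $\vt_i$ be independent copies
of $\theta$. Under $\pi_0$, choose $j$ uniformly and draw the $\vt_i$
independently from the laws of $\theta$ given $U=v_j^i$. Use \eqref{soft} with
$\lambda=(i_0+\alpha/2)d$ and the law of large numbers. They show that the
expected distance between the two laws of $X^t$ tends to zero.

The function $h_d(x)=\max_j\sum_ih(v_j^i,x^i)$ is $C\sqrt d$-Lipschitz. On
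average over the words, under $\pi_0$ we have $h_d(X_s)\geq(i_0+3\alpha)d$ with
probability tending to one. Under $\pi_1$ the probability of
$h_d(X_s)>(i_0+2\alpha)d$ is at most $ne^{-(i_0+2\alpha)d}\to0$. Fix words for
which all three convergences hold, and put
$$
\phi=c\,d^{-1/2}\min\left\{\alpha d,\;(h_d-(i_0+2\alpha)d)_+\right\},\qquad
g=c\,\alpha\sqrt d .
$$
For small $c$ this function is 1-Lipschitz with values in $[0,g]$. With
probability tending to one, $\phi(X_s)=0$ under $\pi_0$ and $\phi(X_s)=g$ under
$\pi_1$. Take $\Phi=0$ and $f=|{\cal J}|^{-1}\1_{\cal J}(r)\,\phi(x)$ with a
sufficiently short interval ${\cal J}\subset[t,T]$ containing $s$. As in the
proof of Theorem \ref{T2}, we get $R_t(d)\geq g/4$ for large $d$.
\hfill$\Box$

\medskip

In the linear case $X^t$ and $X_s$ are equivalent to Gaussian observations of
$\theta$ with variances $1/\rI_t$ and $1/\rJ_s$. If $\Theta$ has at least two
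points, \eqref{ln} then holds exactly for $t\geq t_*$. So the critical time is
the same at every noise level. For nonlinear trends and fixed noise we have no
formula for this time, and it may be equal to $T$.

\bigskip

{\it Remaining questions.} The bounds of Theorems \ref{T1} and \ref{T2} have the
same order if, for each $s$, the positive eigenvalues $\gamma_m(s)$ are
comparable with each other. In general a factor of at most $\sqrt{1+\ln d}$
remains. The lower bounds concern the worst pair $(f,\Phi)$, and a particular
pair may be easy to handle before $t_*$. For the process $Z$ we have proved only
the upper bound in \eqref{rep}.

\end{document}
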